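# Estimate Collapsibility of Causal Effects in Unknown DAGs via Optimal Learning of Strong d-Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal model can be collapsed onto the strong d-convex hull of its target variables, but existing algorithms for the hull take the whole graph as input. This paper shows that the hull and its causal structure can be learned directly from conditional independence tests, even when the rest of the graph is dense and contains hidden confounders. Suppose that $n$ variables are observed, the hull has $h$ vertices, and its undirected cliques have at most $k$ vertices. Given $k$, a deterministic algorithm uses $O(h^3n^{k+1})$ tests, each conditioning on fewer than $h+k$ variables. The exponent $k+1$ is optimal, both for independence tests and for arbitrary statistical queries. The output decides whether a causal effect is identifiable and, if it is, gives the estimate that knowledge of the whole graph would give. For Gaussian data with a fixed faithfulness margin, $O(h+k\log n)$ observations suffice. We also bound, on every graph, the cost of not knowing $k$.

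**Keywords:** Causal effect; Estimate collapsibility; Strong d-convex hull; Local causal discovery; Query complexity

## 1. Introduction

Estimating a causal effect from observational data usually has two stages. One first learns a completed partially directed acyclic graph (CPDAG), and then estimates the effect in the DAGs that it represents, as in the IDA method of Maathuis et al. (2009). The first stage carries most of the cost and most of the assumptions. Its standard high-dimensional theory requires that the entire graph be sparse and free of hidden confounders (Kalisch and Bühlmann, 2007), even when the question concerns only a few variables.

Collapsibility offers a way to set the other variables aside. It was developed for log-linear models by Asmussen and Edwards (1983), and for DAGs by Kim and Kim (2006), Xie and Geng (2009), Deng et al. (2025) and Heng et al. (2026). Recently, Deng et al. (2026) identified the smallest set onto which maximum likelihood estimation can be collapsed as the strong d-convex hull of the targets, and used it to accelerate IDA. In their benchmark networks the hull omits between 69% and 96% of the variables on average. However, their algorithm starts from the CPDAG, so the reduction comes after the difficult stage.

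Two lines of work reduce the cost of that stage. Local methods explore outward from the targets (Wang et al., 2014; Gupta et al., 2023; Liu et al., 2026) or prune their non-ancestors (Schubert et al., 2025). They search through subsets of neighborhoods or Markov blankets, which can contain almost every variable even when the hull has four vertices. The second line builds the graph from its sources downward (Shiragur et al., 2024). Along this line, Franquesa Monés et al. (2026) learn a CPDAG with a number of tests whose exponent is linear in the size of its largest undirected clique. That clique may lie anywhere in the graph, and all variables must be observed.

This raises the question of whether a model can be collapsed *before* it is learned, at a cost that does not depend on the structure of the discarded part. We show that it can. Write $n$ for the number of observed variables, $h$ for the size of the hull, and $\omega$ for the size of the largest undirected clique inside the hull. The contributions are as follows.

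(i) Given any $k\ge\omega$, the hull and its CPDAG can be learned with at most $2h(h+1)^2n^{k+1}$ tests (Theorem 1). Outside the hull, there is no restriction on degrees, cliques or hidden variables.

(ii) The exponent $k+1$ cannot be improved. This holds for independence tests (Theorem 2), and for all statistical query algorithms, even under a constant faithfulness margin (Theorem 3). When no bound $k$ is supplied, the cost is governed by a larger clique number, which we identify (Theorem 4).

(iii) The learned hull decides identifiability and yields every identifiable effect among the targets, including joint effects and effects between adjacent variables (Theorem 5). For Gaussian data the sample size is logarithmic in $n$, and is of optimal order for fixed $h$ and $k$ (Theorem 6).

The idea of growing an ancestral set by excluding downstream vertices is due to Shiragur et al. (2024). Our two marking rules are variants of their proxy v-structure and proxy Meek rule. The new difficulty is that we cannot exclude all downstream vertices, since the evidence against one may involve hidden variables or a large clique. Lemma 5 shows that the vertices that escape can still be told apart from those of the hull. Lemma 4 saves the factor of $n$ needed to reach the optimal exponent.

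Section 2 fixes notation and assumptions. Section 3 develops the algorithm, and Section 4 establishes its optimality. Section 5 treats causal effects and sample size, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Causal Graphs

Let $G$ be a DAG on $V\cup L$, where the $n\ge2$ vertices of $V$ are observed and those of $L$ are hidden. Its Markov equivalence class $[G]$ consists of the DAGs with the same skeleton and v-structures, and $\mathcal G$ is its CPDAG. Induced subgraphs are written $G_A$ and $\mathcal G_A$.

For a DAG $D$, we write $pa_D$, $An_D$ and $De_D$ for parents, ancestors and descendants. Every vertex is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its vertices. An edge $x\to y$ is *covered* if $pa_D(y)=pa_D(x)\cup\{x\}$. Reversing a covered edge gives an equivalent DAG (Chickering, 1995).

A path or walk is *open* given $S$ if its colliders are ancestors of $S$ and its non-colliders lie outside $S$. We write $x\perp y\mid S$ for d-separation, with the convention that $x\not\perp x\mid S$ for $x\notin S$. We use three standard facts; see Lauritzen (1996) for background.

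- **(D1)** $x\perp y\mid S$ if and only if $S$ separates $x$ from $y$ in the moral graph of the subgraph induced by $An_D(\{x,y\}\cup S)$.
- **(D2)** If an open walk joins $x$ and $y$, then $x\not\perp y\mid S$.
- **(D3)** If $pa_D(t)\subseteq S$ and $S\cap De_D(t)=\emptyset$, then $t\perp x\mid S$ for every $x\notin S\cup De_D(t)$.

### 2.2 Strong d-Convex Hulls and Collapsibility

Deng et al. (2026) define strong d-convexity through inducing paths. We take the equivalent condition in their Lemma 1 as the definition.

**Definition 1.** A set is *strongly d-convex* if it is ancestral in some member of $[G]$. The *strong d-convex hull* of $R$ is the smallest strongly d-convex set containing $R$.

The next lemma contains their closure and inheritance properties, and shows that the hull exists.

**Lemma 1.** Let $A$ be ancestral in $D\in[G]$. Replacing $D_A$ by any DAG equivalent to $G_A$ gives a member of $[G]$. Consequently:

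(i) intersections of strongly d-convex sets are strongly d-convex;

(ii) any nested sequence of strongly d-convex sets is ancestral in a single member of $[G]$;

(iii) $\mathcal G_A$ is the CPDAG of $G_A$, and a subset of $A$ has the same hull in $G_A$ as in $G$.

*Proof.* No edge enters $A$, so the replacement creates no cycle. The v-structures with collider in $A$ lie within $A$, and they are preserved. Vertices outside $A$ keep their parents. This proves the first claim.

Restrictions of equivalent DAGs are equivalent. Hence the restrictions to $A$ of members of $[G]$ are exactly the members of $[G_A]$, and each has an extension in which $A$ is ancestral. This gives (iii).

If $A'$ is ancestral in $D'\in[G]$, then replacing $D_A$ by $D'_A$ makes both $A$ and $A\cap A'$ ancestral. This gives (i), and (ii) follows by induction. ∎

Throughout, $R\subseteq V$ is a nonempty target set, $H$ is its hull, and $h=|H|$. An *undirected clique* is a set of vertices joined pairwise by undirected edges of $\mathcal G$. Let $\omega\ge1$ be the largest size of an undirected clique contained in $H$. Thus $\omega=1$ whenever $\mathcal G_H$ is fully directed, however dense it is.

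The graph is unknown. A *test* asks whether two observed variables are independent given a set $S$ of observed variables, and its *order* is $|S|$. We make two assumptions.

**Assumption 1.** The hull is observed, that is, $H\subseteq V$. This holds, for example, if all ancestors of $R$ are observed.

**Assumption 2.** Tests report d-separation in $G$. This is the usual Markov and faithfulness assumption. Section 5 replaces it by a finite-sample condition.

**Example 1.** Let $G$ consist of the following parts:

- the edges $A_0\to X\leftarrow B$ and $X\to Y$;
- a complete DAG on $A_0,A_1,\dots,A_m$, in this order;
- a hidden child of $Y$, which has observed children $Y_1,\dots,Y_m$.

For $R=\{X,Y\}$ we have $H=\{A_0,B,X,Y\}$ and $\omega=1$. Nevertheless, $\mathcal G$ has an undirected clique of size $m+1$, and no observed set separates $Y$ from any $Y_j$. Moreover, each set $\{A_j,B,X,Y\}$ has the same internal independences as $H$. Thus the hull cannot be recognized by inspecting it alone.

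## 3. Learning the Strong d-Convex Hulls

We construct $H$ one vertex at a time, keeping the current set $P\subseteq H$ strongly d-convex.

### 3.1 Properties of Available Vertices

Let $P\subseteq V$ be strongly d-convex, and let $\mathcal D(P)$ be the set of members of $[G]$ in which $P$ is ancestral. Let $\mathcal G^P$ have the skeleton of $G$, with an edge directed exactly when all members of $\mathcal D(P)$ agree on it. Every undirected edge of $\mathcal G^P$ is undirected in $\mathcal G$.

The class $\mathcal D(P)$ is an interventional equivalence class for the targets $\{\emptyset,P\}$. Hauser and Bühlmann (2012, Theorems 10 and 18, Propositions 15 and 16) therefore give the following description.

- $\mathcal G^P$ is a chain graph with chordal chain components.
- All vertices of a component $C$ have the same parent set $pa(C)$ in $\mathcal G^P$.
- The members of $\mathcal D(P)$ are obtained by orienting the components independently, without cycles or v-structures.

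By maximum cardinality search (Tarjan and Yannakakis, 1984), such an orientation of a component may begin with any given clique, in any order.

**Definition 2.** A vertex $x\notin P$ is *available* if $P\cup\{x\}$ is strongly d-convex. A *source component* is a chain component $C$ of $\mathcal G^P$, disjoint from $P$, with $pa(C)\subseteq P$.

**Lemma 2.** Let $D\in\mathcal D(P)$.

(i) A vertex is available if and only if it lies in a source component.

(ii) Adjacent available vertices lie in the same source component. If $x$ is available, then $\{x\}\cup(pa_D(x)\setminus P)$ is a clique in its component.

(iii) Suppose $w\notin P$ is not available, and $K=pa_D(w)\setminus P$ is a clique of available vertices. Then $K$ is nonempty, it lies in one source component $C$, and $pa_D(w)\cap P\ne pa(C)$.

*Proof.* (i) If $x$ is available, then by Lemma 1(ii) all its parents lie in $P$ in some member of $\mathcal D(P)$. So its component is a source component. For the converse, orient the component with $x$ first.

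(ii) An edge between different components is directed, and directed edges into a source component come from $P$. The parents of $x$ within its component are pairwise adjacent, since the component contains no v-structure.

(iii) If $K$ were empty, $w$ would be available. By (ii), $K$ lies in one source component $C$. Suppose that $pa_D(w)\cap P=pa(C)$. Reorient $C$ so that it begins with $K$, and let $b$ be the last vertex of $K$. Then $b\to w$ is covered, and reversing it gives a member of $\mathcal D(P)$. Hence this edge is undirected in $\mathcal G^P$, so $w\in C$. This contradicts (i). ∎

We next define tests that expose unavailable vertices. Fix an integer $k\ge1$ and a *pivot* $v\in V\setminus P$.

**Definition 3.** A *probe* is a pair $(a,Z)$ with $a\in V\setminus\{v\}$, $Z\subseteq V\setminus(P\cup\{a,v\})$ and $|(Z\cup\{a\})\setminus P|\le k$. For a probe, put
$$S=(P\cup Z)\setminus\{a\},\qquad \Omega=V\setminus(S\cup\{a\}),\qquad W=\{b\in\Omega:\ b\perp a\mid S,\ \ b\not\perp v\mid S\}.$$
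Let $I$ be an inclusion-maximal subset of $W$ whose elements are pairwise d-separated given $S$. The probe *marks* $u\in\Omega$ if either of the following holds:

- **(M1)** $u\not\perp a\mid S$, and $u\not\perp b\mid S$ for some $b\in I$;
- **(M2)** $a\in P$, $u\perp a\mid S$, and $u\not\perp a\mid P\setminus\{a\}$.

A vertex is *marked* if some probe marks it.

**Lemma 3.** No available vertex is marked. This remains true if the pivot is omitted from Definition 3 and $I$ is replaced by the set of all $b\in\Omega$ with $b\perp a\mid S$.

*Proof.* Let $u$ be available. Choose $D\in\mathcal D(P)$ with $pa_D(u)\subseteq P\subseteq S\cup\{a\}$.

Suppose (M1) holds with a vertex $b\in\Omega$ satisfying $b\perp a\mid S$. Then $b\neq u$, and there is an open path from $b$ to $u$. This path avoids $a$, since otherwise its initial part would connect $b$ to $a$. Its last edge cannot point into $u$, because the preceding vertex would then be a non-collider in $S$. Appending an open path from $u$ to $a$ therefore gives an open walk from $b$ to $a$. This contradicts $b\perp a\mid S$.

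Suppose (M2) holds. By (D3), $u\not\perp a\mid P\setminus\{a\}$ forces $a\in pa_D(u)$. Then no set separates $a$ from $u$, again a contradiction. ∎

The set $W$ may contain almost all variables. The following lemma shows that $I$ is small and still represents the part of $W$ that we need.

**Lemma 4.** Let $D\in[G]$ and let $(a,Z)$ be a probe.

(i) $|I|\le|An_D(v)|$.

(ii) Suppose $t\in\Omega\cap An_D(v)$ satisfies $pa_D(t)\subseteq S$ and $De_D(t)\cap(S\cup\{a\})=\emptyset$. Let $u$ be an observed descendant of $t$. The probe marks $u$ if $u\not\perp a\mid S$. It also marks $u$ if $a\in P$ and $u\not\perp a\mid P\setminus\{a\}$.

*Proof.* (i) For each $b\in I$, choose an open path from $b$ to $v$, which is trivial if $b=v$. Let $t(b)$ be the first vertex of the longest final segment that is directed toward $v$. Then $t(b)\in An_D(v)\setminus S$. The part of the path from $b$ to $t(b)$ is either trivial or ends with an edge pointing out of $t(b)$.

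If $t(b)=t(b')$ for distinct $b,b'\in I$, these two parts join to form an open walk from $b$ to $b'$. This contradicts the choice of $I$, so the map $b\mapsto t(b)$ is injective.

(ii) By (D3), $t\perp a\mid S$. A directed path from $t$ to $v$ avoids $S$, so $t\in W$. By maximality, some $b\in I$ satisfies $b\not\perp t\mid S$, possibly with $b=t$. By (D3), $b$ is a descendant of $t$. Since $b$ and $u$ both descend from $t$ along paths that avoid $S$, we have $u\not\perp b\mid S$.

Thus (M1) holds if $u\not\perp a\mid S$. If instead $u\perp a\mid S$, the hypotheses of the last assertion give (M2). ∎

Unavailable vertices outside the hull may remain unmarked. The next lemma shows that this does no harm.

**Lemma 5.** Let $D\in\mathcal D(P)$, and suppose that the pivot $v$ is not available. Put $A=An_D(v)\setminus P$, and let $F$ be the set of available vertices in $A$. Suppose that $A\subseteq V$ and that every clique in $F$ has at most $k$ vertices. Then:

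(i) every vertex of $A\setminus F$ is marked;

(ii) every unmarked $u\in V\setminus(P\cup F)$ satisfies $u\perp v\mid P\cup E$ for some $E\subseteq F$ with $|E|\le k$.

*Proof.* Fix a topological order of $D$. By Lemma 2(ii), $P\cup F$ is ancestral. Let $u\in V\setminus(P\cup F)$ be unmarked. Let $E$ consist of the vertices of $F$ that have a directed path to $u$ containing no other vertex of $F$. These paths may pass through hidden vertices.

*Step 1: $E$ is a clique.* Suppose $a,t\in E$ are non-adjacent, with $a$ earlier than $t$. Put $Z=pa_D(t)\setminus P$. By Lemma 2(ii), $Z\cup\{t\}$ is a clique in $F$, so $|Z|\le k-1$. Since $v\notin F$, the pair $(a,Z)$ is a probe, with $S=P\cup Z$.

The vertex $t$ satisfies the hypotheses of Lemma 4(ii). The directed path from $a$ to $u$ avoids $S$, so $u\not\perp a\mid S$. Hence $u$ is marked, a contradiction.

*Step 2: $u$ has no ancestor in $A\setminus F$.* Suppose otherwise, and let $w$ be the earliest such ancestor. Then $K=pa_D(w)\setminus P$ is contained in $F$. No descendant of $w$ lies in $P\cup F$, so $K\subseteq E$, and $K$ is a clique.

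By Lemma 2(iii), $K$ is a nonempty subset of a source component $C$, and some $a\in P$ belongs to exactly one of $pa_D(w)$ and $pa(C)$. In either case there is a directed path from $a$ through $w$ to $u$ with no other vertex in $P$. Hence $u\not\perp a\mid P\setminus\{a\}$. We consider the two cases.

- If $a\in pa_D(w)\setminus pa(C)$, use the probe $(a,\emptyset)$, and let $t$ be the earliest ancestor of $w$ in $C$. Then $pa_D(t)=pa(C)\subseteq S$.
- If $a\in pa(C)\setminus pa_D(w)$, use the probe $(a,K)$, and let $t=w$. Then $pa_D(t)\subseteq S$.

In both cases $t$ is an ancestor of $u$ and $v$, and it has no descendant in $S\cup\{a\}$. By Lemma 4(ii), $u$ is marked, a contradiction. Since $u$ is its own ancestor, this step proves (i).

*Step 3: $P\cup E$ separates $u$ from $v$.* Put $Q=An_D(u)\setminus(P\cup F)$. By Step 2, $Q$ is disjoint from the ancestral set $P\cup A$. The ancestors of $\{u,v\}\cup P\cup E$ form the set $P\cup A\cup Q$. Within this set, the children of a vertex of $Q$ lie in $Q$, and its parents lie in $Q\cup P\cup E$.

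So every edge of the moral graph that leaves $Q$ ends in $P\cup E$. As $u\in Q$ and $v\notin Q\cup P\cup E$, (D1) gives $u\perp v\mid P\cup E$. Finally, $|E|\le k$ by Step 1. ∎

### 3.2 An Algorithm for Learning Strong d-Convex Hulls

**Algorithm 1. Learning the strong d-convex hull**

*Input:* the variables $V$, the targets $R$, an integer $k$, and access to tests.
*Output:* a set $P$ and a DAG $\hat D$ on it.

1. Set $P=\emptyset$.
2. While $R\not\subseteq P$, do the following.
   - (a) Choose a pivot $v\in R\setminus P$. Run all probes, and let $U$ be the set of unmarked vertices in $V\setminus P$.
   - (b) If $v\in U$, put $u=v$. Otherwise choose $u\in U$ such that $u\not\perp v\mid P\cup Z$ for all $Z\subseteq U\setminus\{u\}$ with $|Z|\le k$.
   - (c) Set $pa_{\hat D}(u)=\{a\in P: u\not\perp a\mid P\setminus\{a\}\}$, and add $u$ to $P$.
3. Return $P$ and $\hat D$.

All choices follow a fixed order on $V$. Each set $I$ is built greedily, and each vertex placed in $I$ is tested against the rest of $\Omega$.

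**Theorem 1.** Under Assumptions 1 and 2, let $k\ge\omega$. Algorithm 1 returns $H$ and a DAG $\hat D$ Markov equivalent to $G_H$. It makes at most
$$2h(h+1)^2\,n^{k+1}$$
tests. Each test has order less than $h+k$ and involves at most $k+2$ variables outside $H$.

*Proof.* We show by induction that $P$ is a strongly d-convex subset of $H$. This holds for $P=\emptyset$.

If the pivot $v$ is available, it is unmarked by Lemma 3. It is then added, and the claim is preserved.

Suppose that $v$ is not available. By Lemma 1(ii), choose $D\in[G]$ in which both $P$ and $H$ are ancestral, and define $A$ and $F$ as in Lemma 5. Then $A\subseteq H\subseteq V$. By Lemma 2(ii), cliques in $F$ are undirected cliques in $H$, so Lemma 5 applies. Together with Lemma 3, it gives $U\cap A=F$. In particular, $v\notin U$.

By Lemma 5(ii), no vertex of $U\setminus F$ meets the condition in step (b). To see that some vertex of $F$ meets it, note that the earliest vertex of $A$ is available. Take a directed path from this vertex to $v$, and let $u$ be its last vertex in $F$. The later vertices lie in $A\setminus F$, so they avoid $P\cup U$. The path from $u$ to $v$ is therefore open given $P\cup Z$, for every $Z\subseteq U\setminus\{u\}$.

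Thus step (b) always selects an available vertex of $H$. The algorithm stops after at most $h$ rounds with $R\subseteq P\subseteq H$, and minimality of the hull gives $P=H$.

By Lemma 1(ii), all successive sets $P$ are ancestral in one member of $[G]$. By (D3), step (c) returns the parent sets in that member. Hence $\hat D\in[G_H]$.

It remains to count tests. There are at most $2n^j$ subsets of $V$ of size at most $j$. A round therefore has at most $2(h-1)n^k+2n^k=2hn^k$ probes. By Lemma 4(i), applied in a DAG where $H$ is ancestral, $|I|\le h$. So a probe needs at most $(h+2)n$ tests given its set $S$.

The other tests in (M2) and step (c) are made by the probes $(a,\emptyset)$. Step (b) needs at most $2n^{k+1}$ further tests. The total per round is at most $2(h+1)^2n^{k+1}$. Every conditioning set consists of vertices of $P$ and at most $k$ others, which gives the last assertion. ∎

**Example 1 (continued).** Take $k=1$ and use $Y$ as the pivot.

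In the first round, the probe $(A_0,\emptyset)$ has $I=\{B\}$. It marks $X$, $Y$ and all the $Y_j$. Each $A_j$ with $j\ge1$ is separated from $Y$ by $A_0$, so only $A_0$ and $B$ pass step (b). These two vertices are added in the first two rounds.

In the third round, the probe $(A_0,\{X\})$ marks $Y$ and the $Y_j$ by (M2), and $X$ is added. Finally $Y$ is added. The run uses $O(n^2)$ tests.

**Remark 1.** Deleting an observed variable outside $H$ merely moves it into $L$. Hence any screening step that retains $H$ may precede Algorithm 1. For example, every vertex of $H$ is an ancestor of $R$ in a DAG where $H$ is ancestral. So $n$ can be replaced by the number of variables that are marginally dependent on some target, at a cost of $n|R|$ tests.

## 4. Optimality and Unknown Clique Sizes

### 4.1 Lower Bounds

The first bound hides a few independences in an almost complete DAG. This device also appears in Zhang et al. (2024) and Franquesa Monés et al. (2026).

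**Theorem 2.** Let $k\ge1$, $n\ge k+5$ and $R=\{X,Y\}$. There is a family of DAGs without hidden variables in which $h=k+4$, $\omega\le k$, and the effect of $X$ on $Y$ is identifiable. Suppose a randomized algorithm finds $H$, or a back-door adjustment set, with probability at least $2/3$ on each member. Then it needs at least
$$\frac23\binom{n-4}{k+1}-1$$
tests in the worst case.

*Proof.* Fix two further vertices $X'$ and $Y'$. For each set $B$ of $k+1$ of the other $n-4$ vertices, order $V$ as $B,X,X',Y,Y'$, followed by the rest. Let $a,b$ be the last two vertices of $B$. Let $G^B$ be the complete DAG in this order, without the edges $ab$, $XX'$ and $YY'$.

A separator of two vertices contains all their common parents and none of their common children. So the only d-separations are
$$a\perp b\mid B\setminus\{a,b\},\qquad X\perp X'\mid B,\qquad Y\perp Y'\mid B\cup\{X,X'\}.$$
In every equivalent DAG, each separator is the parent set of the later vertex of its pair, and all remaining vertices are common children of the pair. It follows that $H=B\cup\{X,X',Y\}$, and that every undirected edge meeting $H$ lies within $B$. Hence $\omega\le k$.

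The parent set of $X$ is $B$ in every equivalent DAG, so the effect is identifiable. A back-door set contains $B$ and no descendant of $X$, so it is $B$ or $B\cup\{X'\}$. Thus either output determines $B$.

Each test returns "independent" for at most one $B$. Fix the random choices of an algorithm that makes at most $q$ tests, and answer all its tests with "dependent". All but at most $q$ sets $B$ produce this same run, and its output is correct for at most one of them. For a uniformly random $B$, the success probability is therefore at most $(q+1)/\binom{n-4}{k+1}$. ∎

For fixed $k$ and a fixed bound $h\ge k+4$ on the hull size, the optimal number of tests is thus $\Theta(n^{k+1})$. In particular, no bound of the form $f(h)\,n^{O(1)}$ is possible.

One might hope to do better by using likelihood scores or other numerical summaries. A *statistical query* of tolerance $\tau$ specifies any function $g$ of one observation with $|g|\le1$, and receives its expectation up to an error of $\tau$ (Kearns, 1998). The next proof combines the product construction of Geiger and Pearl (1993) with the orthogonality argument of Blum et al. (1994).

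**Theorem 3.** Fix $k\ge1$ and let $R=\{X\}$. For each $m\ge2$ there is a family of discrete distributions on $n=(k+1)m+1$ variables with the following properties, where the constants depend only on $k$.

(i) Each variable has a bounded number of states. Each distribution is Markov and faithful to a DAG on $V$ with $h=k+2$ and $\omega\le k$.

(ii) Algorithm 1 can be implemented on this family with $O(n^{k+1})$ statistical queries of constant tolerance.

(iii) Any algorithm that finds $H$ with probability at least $2/3$ from queries of tolerance $\tau$ needs at least $\tau^2(\frac23m^{k+1}-1)$ queries.

*Proof.* Divide $V\setminus\{X\}$ into classes $1,\dots,k+1$ of size $m$, and let class $0$ be $\{X\}$. A *transversal* is a set consisting of one variable from each of the classes $1,\dots,k+1$. Its *statement* is that its members from classes 1 and 2 are independent given its other members.

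Each variable is a tuple of coordinates, generated in mutually independent layers. A conditional independence holds if and only if it holds in every layer. A *noisy copy* of a sign is that sign, flipped independently with probability $1/4$. In layers (a)–(d) below, all signs $\sigma,\sigma_1,\sigma_2$ are fresh, uniform and independent, and variables not mentioned are constant.

(a) For each pair of classes $\{i,j\}\ne\{1,2\}$, allowing $i=j$, give the variables of these classes noisy copies of $\sigma$.

(b) For each $i\ge3$, give classes 1 and 2 noisy copies of $\sigma$, and give class $i$ exact copies.

(c) Give classes 1 and 2 noisy copies of $\sigma_1$ and $\sigma_2$, respectively, and give $X$ the product $\sigma_1\sigma_2$.

(d) For each $i\ge1$, give classes 1 and 2 noisy copies of $\sigma_1$ and $\sigma_2$, respectively. Also give each variable of class $i$ a *share* $(r,\sigma(\sigma_1\sigma_2)^r)$, where $r\in\{0,1\}$ is its own uniform bit.

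These layers satisfy every transversal statement. For (d), this is because a single share is independent of $(\sigma_1,\sigma_2)$ and of the noisy copies.

Every other statement that $x$ and $y$ are independent given $S$ fails in some layer. If the classes of $x$ and $y$ are not $\{1,2\}$, it fails in (a), since finitely many noisy copies never determine $\sigma$. Otherwise one of three cases applies.

- If $S$ misses a class $i\ge3$, the statement fails in (b) for the same reason.
- If $X\in S$, it fails in (c), since $\sigma_1\sigma_2$ is known while $\sigma_1$ is not.
- If $\{x,y\}\cup S$ has two variables of one class $i$, it fails in (d). Indeed, it would make the noisy copies at $x$ and $y$ independent given $S$ and any shares at $x$ and $y$. But two shares with different bits $r$ reveal $\sigma_1\sigma_2$.

For the last layer, draw $(\sigma_1,\dots,\sigma_{k+1})$ uniformly subject to $\prod_i\sigma_i=1$. Give each variable $u$ of class $i\ge1$ a noisy copy $\xi_u$ of $\sigma_u:=\sigma_i$. Let $\mathbb Q$ be the resulting law of all layers, including the underlying signs. For a transversal $B$, define
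$$\phi_B=\prod_{u\in B}\frac{\xi_u}{2+\sigma_u\xi_u},\qquad d\mathbb Q_B=(1-\phi_B)\,d\mathbb Q.$$
Given the underlying signs, the factors belonging to distinct variables are independent under $\mathbb Q$. They have mean zero and absolute value at most one. Hence $\mathbb Q_B$ is a probability law, and the functions $\phi_B$ are orthogonal in $L^2(\mathbb Q)$ with norm at most one.

Under $\mathbb Q$, the last-layer coordinates of a transversal have mass function
$$2^{-(k+1)}+4^{-(k+1)}\prod_u\xi_u,$$
which violates its statement. Under $\mathbb Q_B$, the coordinates of $B$ are uniform, and every other transversal keeps this law.

So the statement of $B$ is the only conditional independence of $\mathbb Q_B$ on $V$. This law is Markov and faithful to a complete DAG with one edge removed. In that DAG, $B$ comes first and ends with the non-adjacent pair, and $X$ comes next. As in Theorem 2, $H=B\cup\{X\}$ and $\omega\le k$. This proves (i).

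Each test of Algorithm 1 involves at most $2k+3$ variables. Up to relabeling, their joint law belongs to a finite list that depends only on $k$. A bounded number of cell probabilities, known to constant accuracy, therefore decides the test. This proves (ii).

For any query $g$, Bessel's inequality gives
$$\sum_B(\mathbb E_{\mathbb Q_B}g-\mathbb E_{\mathbb Q}g)^2=\sum_B\langle g,\phi_B\rangle^2\le1.$$
Thus $\mathbb E_{\mathbb Q}g$ is a valid answer for all but at most $\tau^{-2}$ transversals. Give this answer whenever it is valid. As in Theorem 2, an algorithm making $q$ queries identifies a uniformly random $B$ with probability at most $(q\tau^{-2}+1)/m^{k+1}$. This proves (iii). ∎

### 4.2 Learning without a Clique Bound

Let $H^+$ be the union of the chain components of $\mathcal G$ that meet $H$. Every directed edge of $\mathcal G$ into such a component starts in $H$, so $H^+$ is ancestral in every member of $[G]$. Put $p=|H^+|$, and let $s\ge\omega$ be the largest size of an undirected clique in $H^+$.

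The following result localizes the upper and lower bounds of Franquesa Monés et al. (2026). It shows that $s$ takes the place of $\omega$ when no bound is supplied.

**Theorem 4.** Suppose $L=\emptyset$ and Assumption 2 holds.

(i) A deterministic algorithm, given no clique bound, returns $H^+$ and $\mathcal G_{H^+}$ with $O(p^2n^{s+2})$ tests. By Lemma 1(iii), these determine $H$ and $\mathcal G_H$.

(ii) Suppose an algorithm always returns $(H,\mathcal G_H)$ correctly, on every DAG on $V$. Then it makes at least $2^{s-3}$ tests on each DAG with $s\ge3$.

*Proof.* (i) We maintain a set $P\subseteq H^+$ that is a union of chain components and is closed under parents. Thus $\mathcal G^P=\mathcal G$. Start with $P=\emptyset$.

While $R\not\subseteq P$, choose $v\in R\setminus P$. For $k=1,2,\dots$, use the enlarged marking rule of Lemma 3, and let $U$ be the set of unmarked $u\notin P$ with $u\not\perp v\mid P$. Form a graph $\Gamma$ on $U$ by joining two vertices unless some set $P\cup Z$ with $|Z|\le k-1$ separates them. Stop at the first $k$ for which $\Gamma$ has no clique of size $k+1$, and add $U$ to $P$.

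To analyze this step, fix $D\in[G]$ in which $H$ is ancestral. Call a vertex outside $P$ a *root* if all its parents lie in $P$. Each source component has one root, from which all its vertices descend, because it contains no v-structure. Since $P$ is ancestral, two vertices outside $P$ are d-connected given $P$ exactly when they descend from a common root.

Let $F^*$ be the union of the source components whose roots are ancestors of $v$. Then $F^*\subseteq H^+$, and $F^*\subseteq U$ by Lemma 3. Cliques in $F^*$ are cliques of $\Gamma$. So the loop cannot stop before $k$ reaches the clique number $k^*\le s$ of $F^*$.

Now let $k=k^*$, and suppose $u\notin P\cup F^*$ satisfies $u\not\perp v\mid P$. Then $u$ descends from a root $r\in F^*$, and $u$ is not available. If $u$ also descends from a root $r'\notin F^*$, the probe $(r,\emptyset)$ marks it, with $b=r'$. Otherwise all available ancestors of $u$ lie in $F^*$, and Lemma 5(i), with pivot $u$, shows that it is marked. Hence $U=F^*$.

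By (D3) and Lemma 2(ii), non-adjacent vertices of $F^*$ are separated by $P$ together with at most $k-1$ vertices. So $\Gamma=\mathcal G_{F^*}$, and the loop stops. The parents of these components are found as in step (c) of Algorithm 1.

At termination $P$ contains $H$, so $P=H^+$. There are at most $p$ rounds. Level $k$ of a round has at most $2pn^k$ probes, each needing at most $n^2$ tests. Summing over $k\le s$ gives the bound.

(ii) Let $K$ be a clique of size $s$ in a chain component $C$ that meets $H$. Let $w_0,\dots,w_j$ be a shortest path in $C$ from $K$ to $H$, and fix distinct $a,b\in K\setminus\{w_0\}$.

For each $Z\subseteq K\setminus\{a,b,w_0\}$, choose $D_Z\in[G]$ in which $C$ begins with $Z,a,b$, followed by the rest of $K$. Let $D'_Z$ be $D_Z$ without the edge $a\to b$. Both $a$ and $b$ have parent set $\Pi=pa(C)\cup Z$ in $D_Z'$.

*The correct outputs for $G$ and $D'_Z$ differ.* We may suppose that their hulls agree. Take a DAG equivalent to $D'_Z$ in which $H$ is ancestral. Let $w_i$ be the last vertex of the path that is adjacent to both $a$ and $b$. Then $a\to w_i\leftarrow b$ is a v-structure.

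If $i<j$, then $w_{i+1}$ is non-adjacent to one of the two, say $a$. All consecutive triples of $a,w_i,\dots,w_j$ are then unshielded non-colliders, which forces $w_i\to\cdots\to w_j$. Thus, whether or not $i<j$, both $a$ and $b$ lie in $H$. They are adjacent in one output and not in the other.

*A test of $x\perp y\mid S$ distinguishes $G$ from $D'_Z$ for at most one $Z$.* Compare the moral graphs in (D1) for $D_Z$ and $D'_Z$. If $b$ is absent, they coincide. If $b$ is present, their vertex sets can differ only in $a$. If $a$ is present only for $D_Z$, its neighbors are $\Pi\cup\{b\}$. This set is a clique in both graphs, so the answers agree.

In the remaining case, the graphs can differ only in the edge $ab$. A vertex of $K\setminus(Z\cup\{a,b\})$ in $S$ would restore this edge by moralization. A vertex of $Z\setminus S$ would give a detour around it. So different answers require $S\cap(K\setminus\{a,b\})=Z$.

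The algorithm must distinguish $G$ from each of the $2^{s-3}$ graphs $D'_Z$, and this takes a separate test for each. ∎

The two settings can differ exponentially. In Example 1, delete the hidden vertex and its children. Then $h=4$, $\omega=1$ and $s=n-3$. Algorithm 1 with $k=1$ uses $O(n^2)$ tests, whereas any algorithm that is correct on all DAGs uses at least $2^{n-6}$.

## 5. Estimate Collapsibility for Unknown CPDAGs

Let $f$ be a positive density that factorizes according to $G$. For $D\in[G]$, let $f_D(y\mid do(x))$ be the interventional density given by the truncated factorization in $D$. The effect of $X$ on $Y$ is *identifiable in $\mathcal G$* if, for every such $f$, this density does not depend on $D$.

For disjoint sets $X$ and $Y$, Perković (2020) proved that the effect is identifiable if and only if no proper possibly directed path from $X$ to $Y$ starts with an undirected edge. Here *proper* means that only the first vertex lies in $X$, and *possibly directed* means that no edge points backward.

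**Theorem 5.** Let $\hat D$ be the output of Algorithm 1 under the conditions of Theorem 1.

(i) For disjoint $X,Y\subseteq R$, the effect of $X$ on $Y$ is identifiable in $\mathcal G$ if and only if it is identifiable in the CPDAG of $\hat D$. In that case
$$f_G(y\mid do(x))=f_{\hat D}(y\mid do(x)),$$
where the right side is computed from the margin on $H$.

(ii) Let $R=\{X\}$, and let $Y\notin pa_{\hat D}(X)\cup\{X\}$ be any observed variable. If the effect of $X$ on $Y$ is identifiable in $\mathcal G$, it is obtained by adjusting for $pa_{\hat D}(X)$.

*Proof.* By Lemma 1, $\hat D$ extends to some $D\in[G]$ in which $H$ is ancestral. An identifiable effect may be computed in $D$. This gives the formula in (i), and adjustment for the parents of $X$ in $D$ gives (ii).

The CPDAG of $\hat D$ is $\mathcal G_H$. It remains to show that if a path violates Perković's criterion in $\mathcal G$, then some such path lies inside $H$.

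Let the path start at $x\in X$ and visit the chain components $C_1,\dots,C_j$ in order. Let $t_i$ be its last vertex in $C_i$. Then $t_1\ne x$ and $t_j\in Y$. Vertices of a component share their parents, so $t_1\to\cdots\to t_j$ in $\mathcal G$. Hence all the $t_i$ lie in $H$.

Shorten the initial undirected segment from $x$ to $t_1$ to an induced path. This path has no collider in $D$, so each of its vertices is an ancestor of $x$ or $t_1$, and lies in $H$. Joining the two parts gives the required path. ∎

Part (ii) requires only the hull of the treatment. The graph between treatment and outcome may be dense and contain hidden variables.

Suppose now that $L=\emptyset$ and that the model is Gaussian or multinomial. By Deng et al. (2026, Lemma 1), maximum likelihood estimation commutes with marginalization onto $H$. So the estimate in part (i), fitted on $H$ alone, equals the full-model maximum likelihood estimate whenever the latter exists. If the effect is not identifiable, Theorem 4(i) supplies all its possible values, since $H^+$ is ancestral in every member of $[G]$.

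We finally replace exact tests by tests on data.

**Theorem 6.** Let the observed variables have a nondegenerate Gaussian law that satisfies the d-separations of $G$. Suppose Assumption 1 holds and $k\ge\omega$. For some $\lambda\in(0,1/2]$, suppose that the partial correlations satisfy $|\rho_{xy\mid S}|\ge\lambda$ whenever $x\not\perp y\mid S$ and $\{x,y\}\cup S$ has at most $k+2$ elements outside $H$.

(i) Run Algorithm 1 on $N$ independent observations, declaring independence when $|\hat\rho_{xy\mid S}|<\lambda/2$. There is an absolute constant $c$ such that, for $\delta\in(0,1)$ and
$$N\ \ge\ h+k+\frac{c}{\lambda^2}\Big(k\log n+\log\frac1\delta\Big),$$
it returns $H$ and a DAG equivalent to $G_H$ with probability at least $1-\delta$.

(ii) Let $n\ge4$. Even with $h=3$ and $k=1$, every estimator of $H$ has worst-case error probability at least
$$1-\frac{2N\lambda^2+\log2}{\log(n-2)}.$$

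*Proof.* (i) With exact answers, Algorithm 1 makes a fixed sequence of at most $8n^{k+4}$ tests. By Theorem 1, each corresponding partial correlation is zero under d-separation and at least $\lambda$ in absolute value otherwise. If all of them are estimated with error less than $\lambda/2$, the run on the data coincides with the exact run.

A Gaussian sample partial correlation has the law of an ordinary sample correlation based on $N-|S|$ observations. Chi-squared tail bounds for the two sample variances and the sample covariance give
$$\Pr\big(|\hat\rho_{xy\mid S}-\rho_{xy\mid S}|\ge\lambda/2\big)\le c_1\exp\{-c_2(N-|S|-1)\lambda^2\},$$
with absolute constants $c_1,c_2>0$. Since $|S|+1\le h+k$, a union bound proves the claim.

(ii) Let $X_0,\dots,X_{n-2},\varepsilon$ be independent standard normal variables, and let $R=\{Y\}$. For $1\le j\le n-2$, consider the model
$$Y=X_0+2\lambda X_j+\varepsilon.$$
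Its hull is $\{X_0,X_j,Y\}$, and $\omega=1$. Its smallest nonzero absolute partial correlation is $2\lambda/\sqrt{2(1+4\lambda^2)}\ge\lambda$. Its Kullback–Leibler divergence from the model $Y=X_0+\varepsilon$ is $2\lambda^2$. Fano's inequality for a uniformly random $j$ gives the bound. ∎

On the event in part (i), an estimate or confidence interval computed from $(H,\mathcal G_H)$ and the data is the same as if $\mathcal G$ had been known. Learning the hull from the same sample therefore lowers coverage by at most $\delta$.

## 6. Conclusion

A causal model can be collapsed onto its strong d-convex hull without first being learned. For a given clique bound $k$, the number of tests grows as $n^{k+1}$, up to a polynomial in the hull size. This exponent is optimal and does not depend on the structure outside the hull. The learned subgraph decides identifiability and reproduces the estimates available from the full graph.

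The results have several limits. Algorithm 1 needs a valid bound on $\omega$, and Theorem 4 shows that doing without one can take exponentially many tests. Hidden variables are allowed only outside the hull. Faithfulness is still required for tests that involve up to $k+2$ outside variables. We have not determined the optimal dependence on $h$, and a factor of $n$ separates the worst-case bounds of Theorems 2 and 4(i).
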